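# Correlation Clustering with a Heteroscedastic Oracle: Near-Optimal Queries for Every Noise Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider correlation clustering of $n$ objects whose similarities are seen only through noisy queries, with a separate noise variance for each pair. For every assignment of variances, we characterize the trade-off between queries and additive error of constant-factor approximation, up to polylogarithmic factors. Suppose that some algorithm, tailored to the variances and with unlimited running time, attains cost $\alpha\cdot\mathrm{OPT}+\epsilon$ with $T$ queries. Then our algorithm attains $O(\alpha^2)\cdot\mathrm{OPT}+O(\alpha^4\epsilon\log n)$ with $\widetilde O(\alpha^4T)$ queries. For constant $\alpha$, it spends $n^{O(\log n)}$ time examining the variances and is otherwise efficient. Under the Strongish Planted Clique Hypothesis this running time is necessary, even on instances that have a perfect clustering.

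## 1 Introduction

Let $V=[n]$ be a set of objects, let $E=\binom V2$, and let $s:E\to[0,1]$ measure their similarity. We identify a clustering $\mathcal C$ with the set of pairs that it places together. *Correlation clustering* [5] asks to minimize

$$\mathrm{cost}_s(\mathcal C)=\sum_{e\in\mathcal C}(1-s(e))+\sum_{e\notin\mathcal C}s(e).$$

The minimum is denoted by $\mathrm{OPT}(s)$. The problem is NP-hard, but KwikCluster [2] approximates it within a constant factor.

Kuroki, Miyauchi, Bonchi, and Chen [16] studied the case where $s$ is accessible only through noisy queries. They treated it as pure exploration in combinatorial multi-armed bandits (PE-CMAB) and obtained cost $5\cdot\mathrm{OPT}+\epsilon$. Among the questions they left open are lower bounds for such approximate guarantees, and *heteroscedastic* noise, whose variance depends on the pair.

Heteroscedastic noise changes the problem substantially. An algorithm that decides whether each similarity exceeds $1/2$ pays for the sum of all variances, and this can be arbitrarily wasteful. If a random half of the pairs is noiseless, the other half can be ignored at cost $5\cdot\mathrm{OPT}+O(n\log n)$ (Appendix D). If the noisy pairs instead form large cliques, whole clusters can hide among them. Moreover, whether a noisy pair is worth querying can depend on earlier answers. We determine what an optimal learner must pay for an arbitrary arrangement of variances.

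### 1.1 Our contributions

- We define a combinatorial quantity $\Gamma(\alpha,\epsilon)$ of the variances. Every algorithm with cost $\alpha\cdot\mathrm{OPT}+\epsilon$ needs at least $\Gamma(\alpha,\epsilon)$ queries (Theorem 1).
- In the fixed confidence setting, our algorithm attains cost $O(\alpha^2)\cdot\mathrm{OPT}+O(\alpha^4\epsilon\log n)$ with $\widetilde O(\alpha^4\Gamma)$ queries (Theorem 2). Given $\Gamma$, two rounds of queries suffice.
- In the fixed budget setting, the same guarantee fails with probability exponentially small in the budget divided by $\widetilde O(\alpha^4\Gamma)$ (Theorem 3).
- Under the Strongish Planted Clique Hypothesis, the $n^{O(\log n)}$ preprocessing time of the fixed confidence algorithm cannot be reduced to $n^{o(\log n)}$. This holds even with an arbitrary approximation ratio and any polynomial overhead in queries (Theorem 4).

Our notion of optimality holds for each assignment of variances and is worst-case over $s$. It allows the stated slack in the ratio and the additive error. The absolute constants are large, and we do not improve the ratio 5 of [16].

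### 1.2 Related work

**Correlation clustering with queries.** With exact binary answers, $T$ queries give cost $3\cdot\mathrm{OPT}+O(n^3/T)$, and the additive term is optimal [8, 9, 13]. For ratio one, Garg et al. [14] proved a lower bound matching the upper bound of [9]. In these works all pairs are equally expensive. Silwal et al. [21] combine a strong oracle with a weak one. Rao et al. [20] study randomly missing pairs, but measure the cost only on the pairs that remain. We know of no earlier characterization for pair-dependent noise.

**Unequal costs of information.** Heterogeneous variances have been studied for identifying the best arms [22], and unequal query prices for evaluating functions [10]. Competing with algorithms tailored to a fixed part of the input is known as universal optimality [15].

**Techniques.** Our lower bound is a weighted form of Assouad's method. The preprocessing follows the primal–dual scheme of [6], and its dense-subgraph subroutine follows [7, 12] with pipage rounding [1]. The fact that near-cliques suffice for a constant ratio, and can be found from sampled neighborhoods, comes from [3, 5, 11]. We amplify confidence with the metric median of [19]. A general conversion from fixed confidence to fixed budget appears in [4]. The new step is to choose the queries by two greedy packings whose packed objects are themselves hard instances.

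## 2 Problem statements

Let $n\ge2$ and $m=|E|$. A *noise profile* is a vector $\sigma\in[0,\infty)^E$. Querying $e$ returns an independent sample from $\mathcal N(s(e),\sigma_e^2)$. The learner knows $\sigma$ but not $s$; unknown variances are discussed at the end of Section 4. The *price* of a pair is $c_e=1+\sigma_e^2$, and $c(H)=\sum_{e\in H}c_e$.

For $\alpha\ge1$ and $\epsilon>0$, a clustering is *$(\alpha,\epsilon)$-approximate* if its cost is at most $\alpha\cdot\mathrm{OPT}(s)+\epsilon$. We use the two formulations of [16].

**Problem 1 (Fixed confidence setting).** Given $\delta\in(0,1)$, return an approximate clustering with probability at least $1-\delta$, using few queries.

**Problem 2 (Fixed budget setting).** Given a budget $B$, make at most $B$ queries and minimize the probability that the output is not approximate.

Our benchmark is $T^*(\alpha,\epsilon)$. It is the least positive integer $T$ such that some algorithm with at most $T$ queries is $(\alpha,\epsilon)$-approximate with probability at least $0.9$ for every $s$. That algorithm may depend on $\sigma$ and use unlimited time.

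Throughout, $K,K_0,K_1$ are sufficiently large absolute constants.

## 3 Lower bound

**Definition 1.** A *planting* consists of a base graph $G_0\subseteq E$ and finitely many items $(E_i,q_i)$. Here $E_i\subseteq E\setminus G_0$, $q_i\in[0,1/4]$, and $\sum_{i:e\in E_i}q_i\le1/4$ for every $e$.

Plant each item independently with probability $q_i$, and let $z_i$ indicate that item $i$ is planted. Let $s_z$ be the indicator of $G_0\cup\bigcup_{z_i=1}E_i$. The *weight* and *value* of the planting are

$$W=\sum_iq_i|E_i|,\qquad \mathrm{val}=\tfrac38W-\alpha\,\mathbb E[\mathrm{OPT}(s_z)].$$

The planting has *rate* $\lambda$ if

$$\sum_{i:e\in E_i}q_i|E_i|\le\lambda c_e\quad\text{for every }e\in E.\tag{1}$$

A *$T$-obstruction* is a planting of rate $\epsilon/T$ and value greater than $5\epsilon$. Finally,

$$\Gamma=\Gamma(\alpha,\epsilon)=\sup\big(\{1\}\cup\{T:\text{a $T$-obstruction exists}\}\big).$$

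Condition (1) limits how much planted weight one query can reveal. A large value means that the multiplicative slack does not cover the cost of overlooking the items.

**Theorem 1.** *For every $\sigma$, $\alpha\ge1$, and $\epsilon>0$, we have $T^*(\alpha,\epsilon)\ge\Gamma(\alpha,\epsilon)$.*

*Proof Sketch.* To classify the pairs of $E_i$ correctly, an algorithm must collect a constant amount of information about $z_i$. By (1), $T$ queries do so for items of total weight $O(\epsilon)$ only. See Appendix A. ∎

**Example.** Let all prices equal $c$, let $n\le\epsilon\le n^2/(K\alpha)$, and put $\eta=1/(100\alpha)$. Take $g=\lfloor n/2L\rfloor$ disjoint base cliques of size $L=\lceil64\epsilon/(\eta n)\rceil$, and $gL$ further objects. Attach each further object to each clique with probability $\eta/g$. Then $W\ge16\epsilon$, $\mathbb E[\mathrm{OPT}]\le2\eta W$, and the rate is $\eta L/(gc)$. Hence $\Gamma=\Omega(cn^3/(\alpha\epsilon))$, which recovers the known noiseless bound at $c=1$.

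## 4 Fixed confidence setting

Our main routine, Screen-and-Probe (SP), receives a guess $T\ge1$ for $\Gamma$. It uses the parameters

$$\kappa=1/\lceil1000\alpha\rceil,\qquad h=\lceil K_0\ln n\rceil,\qquad k=h/\kappa^2,\qquad\lambda=\epsilon/T.$$

The *scales* are the elements of $\mathcal L=\{k,2k,4k,\dots\}\cap[1,n/2]$.

To *test* a pair $e$, we average $\lceil K_0c_e\ln n\rceil$ queries and compare the result with $1/2$. No pair is tested twice in a run. We may therefore draw all outcomes in advance and let $G\subseteq E$ be the graph of pairs whose average exceeds $1/2$. The algorithm sees only the part of $G$ that it tests.

**Algorithm details.** The subroutine Screen makes no queries. It packs sets of $L$ objects in which a cluster could hide, until almost every such set contains many pairs that we can afford.

> **Algorithm 1: Screen$(L)$**
>
> Maintain items $(E_i,q_i)$, each with an associated $L$-set $X_i\subseteq V$, subject to (1) and to $\sum_{i:v\in X_i}q_i\le\kappa$ for every $v$. Let $H$ and $Z$ be the pairs and objects whose constraints are tight. Start with no items.
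>
> 1. Search by Lemma 2 for an $L$-set $X\subseteq V\setminus Z$ that spans at most $2\kappa L^2$ pairs of $H$.
> 2. If one is returned, add an item with $X_i=X$, $E_i=\binom X2\setminus H$, and the largest feasible $q_i$. Go to Step 1.
> 3. Otherwise return $H_L=H$, $Z_L=Z$, and $W_L=\sum_iq_i|E_i|$.

The first round of SP samples pairs of $H_L$ to find a piece of each cluster. The second round compares objects with those pieces, using the cheapest available pairs. Another packing decides which comparisons are affordable.

> **Algorithm 2: SP$(T)$**
>
> 1. Run Screen$(L)$ for all $L\in\{2\}\cup\mathcal L$. Abort if some $W_L>20\epsilon$.
> 2. *First round.* For each scale $L$, draw independent sets $Q,R\subseteq V$, including each object independently with probability $\rho=k/L$. The members of $Q$ are *pivots*. Collect $H_2$ and, for each scale, the pairs of $H_L$ with one end in $Q$ and the other in $R$. Abort if their total price exceeds $40T+2000k^2|\mathcal L|T$. Otherwise test them.
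>
> Steps 3–6 are carried out for all scales in parallel.
>
> 3. For $p\in Q$, define
> $$A_p=\{a: pa\in G\cap H_L,\ \text{and $a$ has at most $6k$ neighbors in $Q$ in the graph }G\cap H_L\}.$$
> The first round reveals $S_p=A_p\cap R$. Call $p$ *usable* if $\kappa k/2\le|S_p|\le6k$. For $u\in V$ and usable $p$, the *probes* of $(u,p)$ are the $h$ cheapest pairs $ua$ with $a\in S_p\setminus\{u\}$. Let $t_{up}$ be their largest price.
> 4. Starting from zero, raise the numbers $q_{up}$ one at a time as far as possible subject to
> $$q_{up}\le\min\Big\{\frac14,\frac{\lambda t_{up}}{7L}\Big\},\qquad\sum_pq_{up}\le k,\qquad\sum_uq_{up}\le\kappa^2L.$$
> Abort if $M_L:=\sum_{u,p}q_{up}>1000\epsilon k/(\kappa^2L)$. *Select* $(u,p)$ if $q_{up}=\lambda t_{up}/(7L)$.
> 5. *Second round.* Test the probes of every selected $(u,p)$. Say that $u$ *follows* $p$ if $(u,p)$ is selected and at least $h/2$ of its probes are in $G$.
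> 6. Simultaneously discard every pivot with more than $5L$ followers and every follower of more than $6k$ pivots. *Link* two remaining followers if they follow at least $k/8$ common remaining pivots.
> 7. Let $\widehat G$ consist of $G\cap H_2$ and the links of all scales. Return KwikCluster$(\widehat G)$.

Algorithm **SP-FC** tries $T=2^j$ for $j=0,1,\dots$. For each $j$ it makes $r_j=\lceil100\ln((j+2)/\delta)\rceil$ independent runs of SP$(T)$. It stops at the first $j$ for which at least half of the runs return a clustering, and it outputs their *median*. This is the returned clustering around which the smallest ball, in the metric $|\mathcal C\triangle\mathcal C'|$, contains more than half of the returned clusterings.

**Analysis.** Fix an optimal clustering $\mathcal C^*$ of $s$, and put $\Phi=K_1(\alpha^2\mathrm{OPT}(s)+\alpha^4\epsilon\log n)$.

**Proposition 1.** *For every $T\ge1$, a run of SP$(T)$ satisfies the following.*

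1. *It makes at most $K_1\alpha^4T\log^4n$ queries.*
2. *The probability that it returns a clustering with $|\mathcal C\triangle\mathcal C^*|>\Phi$ is at most $1/20$.*
3. *If $T>\Gamma$, the probability that it aborts is at most $1/20$.*

**Theorem 2.** *For every $\sigma,s,\alpha,\epsilon,\delta$, with probability at least $1-\delta$, SP-FC returns a $(K\alpha^2,K\alpha^4\epsilon\log n)$-approximate clustering after*

$$O\Big(\alpha^4\log^4n\cdot\Gamma\cdot\log\frac{\log(8\Gamma)}{\delta}\Big)$$

*queries. Each call to Screen takes $n^{O(\alpha^2\log n)}$ time and is independent of $s$. The rest of a run takes time polynomial in $n$, plus time linear in its queries.*

*Proof Sketch.* If either packing is large, it yields a $T$-obstruction. The first hides entire clusters, and the second hides the attachments of objects to visible cliques. If both packings are small, the selected pairs are cheap in total and few objects are left unresolved. The remaining errors are charged to the disagreements of $\mathcal C^*$. These charges form a geometric series over the scales, so the ratio does not depend on $n$. See Appendix B. ∎

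**Statistical efficiency.** A single two-round run with $T=2\Gamma$, together with Theorem 1, shows that for every profile

$$\frac{T^*(K\alpha^2,\;K\alpha^4\epsilon\log n)}{K\alpha^4\log^4n}\;\le\;\Gamma(\alpha,\epsilon)\;\le\;T^*(\alpha,\epsilon).$$

None of these factors depends on the range of the variances.

**Remark.** The upper bounds use only that the noise on $e$ is $\sigma_e$-sub-Gaussian. If the noise is Gaussian with unknown variances, $O(m\log(n/\delta))$ extra queries give estimates $c_e\le\hat c_e\le2c_e$ with probability $1-\delta$. A planting of rate $\lambda$ for $\hat c$ has rate $2\lambda$ for $c$, so using $\hat c$ at most doubles $\Gamma$.

## 5 Fixed budget setting

**Algorithm.** Given $B\ge2$, let $\ell=\lceil\log_2B\rceil$. For $0\le j<\ell$, algorithm **SP-FB** makes

$$r_j=\big\lfloor B/(\ell\,2^jK_1\alpha^4\log^4n)\big\rfloor$$

runs of SP$(2^j)$. It takes the smallest $j$ for which $r_j\ge1$ and at least half of the runs return, and outputs their median. If there is no such $j$, it outputs singletons.

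**Theorem 3.** *SP-FB makes at most $B$ queries. Its output is $(K\alpha^2,K\alpha^4\epsilon\log n)$-approximate except with probability at most*

$$K\exp\Big(-\frac{B}{K\alpha^4\,\Gamma\,\log^4n\,\log B}\Big).$$

The proof is in Appendix C. Conversely, if $B<\Gamma$, Theorem 1 shows that every algorithm fails to be $(\alpha,\epsilon)$-approximate with probability above $0.1$ on some instance.

## 6 Computational lower bound

The Strongish Planted Clique Hypothesis [18] asserts the following for some $\beta\in(0,1/2)$. No algorithm running in time $\nu^{o(\log\nu)}$ distinguishes $\mathcal G(\nu,1/2)$ from the same graph with a planted clique of size $\lceil\nu^\beta\rceil$, with success probability at least $2/3$ in both cases. As usual, randomized algorithms are included.

**Theorem 4.** *Under this hypothesis there is $\gamma>0$ such that no algorithm, given $\epsilon$ and $\sigma\in\{0,2^n\}^E$, has both of the following properties for all large $n$ and all $s$ with $\mathrm{OPT}(s)=0$:*

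- *(a) with probability at least $0.9$, it returns a clustering of cost at most $n^\gamma\epsilon$;*
- *(b) with probability at least $0.9$, it halts within $n^{o(\log n)}\cdot T^*(5,\epsilon)$ steps, counting queries.*

*Proof Sketch.* We place the noisy pairs on many copies of the input graph. If the graph is random, these pairs can be ignored, so the algorithm halts quickly on $s\equiv0$. If it contains a large clique, halting quickly is unsafe. See Appendix D. ∎

SP-FC with $\alpha=5$ satisfies (a), and it satisfies (b) with $n^{O(\log n)}$ in place of $n^{o(\log n)}$. Its running time therefore has the right order in the exponent. The hard instances are trivial to cluster once $s$ is known, so all of the difficulty lies in deciding what to query and when to stop.

## 7 Conclusions

Two kinds of hidden structure govern the sample complexity of constant-factor correlation clustering under any noise profile: hidden clusters, and hidden attachments to visible clusters. Packing them gives both the lower bound and the queries of a nearly matching algorithm. It remains open whether the ratio $O(\alpha^2)$ can be reduced to $O(\alpha)$ and whether the logarithm in the additive error can be removed. The optimal dependence on very small $\delta$ is also open.

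## References

[1] A. Ageev, M. Sviridenko. Pipage rounding. *J. Comb. Optim.*, 2004.

[2] N. Ailon, M. Charikar, A. Newman. Aggregating inconsistent information: ranking and clustering. *JACM*, 2008.

[3] S. Assadi, C. Wang. Sublinear time and space algorithms for correlation clustering via sparse-dense decompositions. *ITCS*, 2022.

[4] K. Balagopalan et al. Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. arXiv:2602.03972.

[5] N. Bansal, A. Blum, S. Chawla. Correlation clustering. *Machine Learning*, 2004.

[6] R. Bar-Yehuda, S. Even. A linear-time approximation algorithm for the weighted vertex cover problem. *J. Algorithms*, 1981.

[7] S. Barman. Approximating Nash equilibria and dense subgraphs via an approximate version of Carathéodory's theorem. *SICOMP*, 2018.

[8] F. Bonchi, D. García-Soriano, K. Kutzkov. Local correlation clustering. arXiv:1312.5105.

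[9] M. Bressan, N. Cesa-Bianchi, A. Paudice, F. Vitale. Correlation clustering with adaptive similarity queries. *NeurIPS*, 2019.

[10] M. Charikar et al. Query strategies for priced information. *STOC*, 2000.

[11] V. Cohen-Addad et al. Correlation clustering in constant many parallel rounds. *ICML*, 2021.

[12] U. Feige, M. Seltser. On the densest $k$-subgraph problem. Technical report, 1997.

[13] D. García-Soriano, K. Kutzkov, F. Bonchi, C. Tsourakakis. Query-efficient correlation clustering. *WWW*, 2020.

[14] S. Garg, S. He, P. Papakonstantinou. Query lower bounds for correlation clustering under memory constraints. arXiv:2605.23104.

[15] B. Haeupler, D. Wajc, G. Zuzic. Universally-optimal distributed algorithms for known topologies. *STOC*, 2021.

[16] Y. Kuroki, A. Miyauchi, F. Bonchi, W. Chen. Query-efficient correlation clustering with noisy oracle. *NeurIPS*, 2024.

[17] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. 2020.

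[18] P. Manurangsi, A. Rubinstein, T. Schramm. The strongish planted clique hypothesis and its consequences. *ITCS*, 2021.

[19] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. 1983.

[20] R. Rao K. N., J. Schlöter, S. Davies, A. Ouchene, Y. Nazari. Correlation clustering with random partial information. arXiv:2608.16315.

[21] S. Silwal et al. KwikBucks: correlation clustering with cheap-weak and expensive-strong signals. *ICLR*, 2023.

[22] R. Zhou, C. Tian. Approximate top-$m$ arm identification with heterogeneous reward variances. *AISTATS*, 2022.

# Appendix

## A Proof of Theorem 1

Fix an algorithm with at most $T$ queries. Let $P_s$ be the law of its transcript and output, and let $N_f$ count its queries to $f$.

**Lemma 1.** *Let $s,s'\in\{0,1\}^E$ agree outside $D$, and let $I=\sum_{f\in D}\mathbb E_s[N_f]/c_f$. Then $\mathrm{TV}(P_s,P_{s'})\le1/4+4I$.*

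*Proof.* Let $s''$ equal $s'$ on pairs with $\sigma_f>1$ and equal $s$ elsewhere. A query to such a pair has divergence at most $1/(2\sigma_f^2)\le1/c_f$. The divergence between transcripts is the sum of the per-query divergences weighted by the expected query counts [17, Lemma 15.1]. Pinsker's inequality therefore gives $\mathrm{TV}(P_s,P_{s''})\le\sqrt{I/2}$.

The runs on $s''$ and $s'$ can be coupled until a pair $f\in D$ with $\sigma_f\le1$ is queried. Such pairs have $c_f\le2$. This event thus has probability at most $2I$ under $P_s$, and at most $2I+\sqrt{I/2}$ under $P_{s''}$. The total is at most $2I+\sqrt{2I}\le1/4+4I$. ∎

*Proof of Theorem 1.* Suppose $T\ge T^*(\alpha,\epsilon)$. Take an algorithm attaining $T^*$ and any planting of rate $\epsilon/T$. We show that its value is at most $5\epsilon$.

Let $\mu_e(z)$ be the probability, on instance $s_z$, that the output is $(\alpha,\epsilon)$-approximate and disagrees with $s_z$ on $e$. Then

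$$\sum_e\mu_e(z)\le\alpha\,\mathrm{OPT}(s_z)+\epsilon.\tag{2}$$

Put $I_i(z)=\sum_{f\in E_i}\mathbb E_{s_z}[N_f]/c_f$. By (1),

$$\sum_iq_i|E_i|\,I_i(z)\le\frac\epsilon T\sum_f\mathbb E_{s_z}[N_f]\le\epsilon.\tag{3}$$

Fix $e$, and let $\Omega_e$ be the event that no item containing $e$ is planted. It has probability at least $3/4$. For $z\in\Omega_e$ and $E_i\ni e$, let $z^i$ be $z$ with item $i$ also planted. The instances $s_z$ and $s_{z^i}$ differ on $e$ and agree outside $E_i$. By Lemma 1,

$$\mu_e(z)+\mu_e(z^i)\ge0.8-\mathrm{TV}(P_{s_z},P_{s_{z^i}})\ge\tfrac12-4I_i(z).$$

The outcomes $z^i$ are distinct, lie outside $\Omega_e$, and satisfy $\Pr[z^i]\ge q_i\Pr[z]$. Also $\sum_{i:e\in E_i}q_i\le1$. Hence

$$\mathbb E[\mu_e]\ge\sum_{z\in\Omega_e}\Pr[z]\sum_{i:e\in E_i}q_i\big(\mu_e(z)+\mu_e(z^i)\big)\ge\sum_{i:e\in E_i}q_i\Big(\frac38-4\,\mathbb E[I_i]\Big).$$

Summing over $e$ and using (2) and (3) gives $\frac38W-4\epsilon\le\alpha\,\mathbb E[\mathrm{OPT}(s_z)]+\epsilon$. ∎

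## B Analysis of SP-FC

### B.1 The first packing

**Lemma 2.** *Given a graph $H$ on at most $n$ vertices and an integer $L\ge2$, one can in time $n^{O(\kappa^{-2}\log n)}$ either return an $L$-set spanning at most $2\kappa L^2$ edges, or correctly report that every $L$-set spans more than $\kappa L^2/2$ edges.*

*Proof.* Let $A$ be the adjacency matrix. Enumerate all multisets $Y$ of $\lceil\kappa^{-2}\ln(2n)\rceil$ vertices. Let $d_v$ be the fraction of $Y$ adjacent to $v$, and solve the linear system

$$0\le x_v\le1,\quad\sum_vx_v=L,\quad|(Ax)_v-Ld_v|\le\kappa L\ \ \forall v,\quad\sum_vx_vd_v\le2\kappa L.$$

Suppose some $L$-set spans at most $\kappa L^2/2$ edges, and let $x$ be its indicator. By Hoeffding's inequality, a random $Y$ drawn from this set satisfies the third group of constraints with positive probability. Then $\sum_vx_vd_v\le x^\top Ax/L+\kappa L\le2\kappa L$, so one of the systems is feasible.

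Conversely, any feasible $x$ has $x^\top Ax\le3\kappa L^2$. Since $A$ is nonnegative with zero diagonal, this form is concave along any direction that moves mass between two coordinates. We can therefore repeatedly make one of two fractional coordinates integral without increasing the form. The result is an $L$-set spanning at most $3\kappa L^2/2$ edges. ∎

**Lemma 3.** *Screen$(L)$ adds at most $m+n$ items, and every $L$-subset of $V\setminus Z_L$ spans more than $\kappa L^2/2$ pairs of $H_L$. If $W_L>20\epsilon$, a $T$-obstruction exists. Otherwise*

$$c(H_L)\le10L^2T,\qquad L|Z_L|\le100\epsilon/\kappa.\tag{4}$$

*Proof.* Each item makes a new constraint tight, and the density claim is the stopping condition. Every item has $L^2/5\le\binom L2-2\kappa L^2\le|E_i|\le L^2/2$.

With $G_0=\emptyset$, the items form a planting of rate $\lambda$. For each planted $i$, form a cluster from the objects of $X_i$ that lie in no other planted set. Leave the remaining objects as singletons. This cluster contains at most $2\kappa L^2\le10\kappa|E_i|$ pairs of similarity zero. A pair of $E_i$ is separated only if one of its ends lies in another planted set, which has probability at most $2\kappa$. Thus $\mathbb E[\mathrm{OPT}]\le12\kappa W_L$, and the value is at least $W_L/4$. This exceeds $5\epsilon$ when $W_L>20\epsilon$.

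Summing the tight constraints gives

$$\lambda c(H_L)\le\sum_iq_i|E_i|^2\le W_LL^2/2,\qquad\kappa|Z_L|\le L\sum_iq_i\le5W_L/L.$$

These imply (4) when $W_L\le20\epsilon$. ∎

In particular, $H_2$ contains every pair that avoids $Z_2$.

### B.2 Basic events

Let $D_v=\{a:va\in G\triangle\mathcal C^*\}$, $b(C)=\sum_{v\in C}|D_v|$, and $\Delta=|G\triangle\mathcal C^*|$. Write $N(v)$ for the neighborhood of $v$ in $G$. At scale $L$ we use the following terms.

- An object is *steady* if $|D_v|\le\kappa^2L/10$. The other objects form the set $U_L$.
- A cluster $C$ of $\mathcal C^*$ has scale $L$ if $2L\le|C|<4L$. It is *good* if also $b(C)\le\kappa^2L^2/40$ and $|C\cap Z_L|\le L/4$.
- For good $C$, let $C^\circ=C\setminus(U_L\cup Z_L)$. An object of $C^\circ$ is *central* if it has more than $\kappa L$ neighbors in $C^\circ$ in the graph $H_L$.
- For good $C$, let $C^+=C\cup\{u:|N(u)\cap C|>\kappa^2L/10\}$.

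A sample $R$ of rate $\rho$ *represents* a set $Y$ if

$$\big||Y\cap R|-\rho|Y|\big|\le\rho|Y|/10+h/100.$$

By Bernstein's inequality, this fails for a fixed $Y$ with probability at most $2e^{-h/2100}$. Since $h/\rho=\kappa^2L$, a represented set satisfies

$$|Y|\le\kappa^2L/10\ \Rightarrow\ |Y\cap R|<h/4,\qquad|Y|\le5L\ \Rightarrow\ |Y\cap R|\le6k.\tag{5}$$

Let $\mathcal E$ be the event that the following hold at all scales.

- Every test average is within $1/6$ of its mean.
- $Q$ represents every $N(v)$, every $C^+$, and the set of central objects of every good cluster.
- $R$ represents every $D_v$, every $N(v)\cap C$, every $A_p$, and every set $\{a\in A_p\setminus\{u\}:c_{ua}<t\}$.

The sets listed for $Q$ are determined by $G$, and those listed for $R$ by $G$ and $Q$. There are $O(n^3)$ of them per scale. So $\Pr[\mathcal E]\ge0.99$ for large $K_0$.

On $\mathcal E$, each pair of $G\triangle\mathcal C^*$ contributes at least $1/3$ to $\mathrm{cost}_s(\mathcal C^*)$. Hence $\Delta\le3\,\mathrm{OPT}(s)$.

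### B.3 The second packing

**Lemma 4.** *If $\mathcal E$ holds and Step 4 aborts, then a $T$-obstruction exists.*

*Proof.* Fix $G$ and the samples at a scale $L$ that causes the abort. Since $R$ represents $A_p$, every usable $p$ has

$$0.45\,\kappa L\le|A_p|\le7L.$$

Fewer than $h$ members $a$ of $S_p\setminus\{u\}$ have $c_{ua}<t_{up}$. So at most $2\kappa^2L$ members of $A_p\setminus\{u\}$ do.

We construct a planting at random. Color each object red or blue by a fair coin. Activate each usable pivot independently with probability $\pi=\kappa/(6k)$. For active $p$, let $A'_p$ consist of the blue objects of $A_p$ that lie in no other active $A_{p'}$. These sets are disjoint, and $G_0$ is the union of the cliques on them. For red $u$ and active $p$, create the item

$$E_{up}=\{ua:a\in A'_p,\ c_{ua}\ge t_{up}\}$$

with planting probability $q_{up}\le1/4$. The items are disjoint from each other and from $G_0$. Each $e\in E_{up}$ satisfies $q_{up}|E_{up}|\le\lambda t_{up}\le\lambda c_e$. Every outcome of this construction is therefore a planting of rate $\lambda$.

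Put $\Sigma=\pi\sum_{u,p}q_{up}|A_p|$.

*Weight.* Of the objects $a\in A_p$, all but $1+2\kappa^2L\le7\kappa|A_p|$ satisfy $a\ne u$ and $c_{ua}\ge t_{up}$. Each lies in at most $6k$ sets $A_{p'}$. So with probability at least $\pi(1-\kappa)/4$, the item $E_{up}$ exists and contains $ua$. Hence $\mathbb E[W]\ge\Sigma/5$.

*Optimum.* Cluster each $A'_p$ with the red objects $u$ whose only planted item is $(u,p)$. Leave the other objects as singletons. The item $(u,p)$ exists and is planted with probability $\pi q_{up}/2$. Given this, we charge it for three kinds of disagreement:

- the pairs between $u$ and $A'_p$ outside $E_{up}$, of which there are at most $2\kappa^2L$;
- the pairs between $u$ and other objects planted at $p$, of which there are at most $\sum_{u'}q_{u'p}\le\kappa^2L$ in expectation;
- all of $E_{up}$ if $u$ has another planted item, which has probability at most $\pi k\le\kappa$.

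These charges cover every disagreement. Their expectation is at most $3\kappa^2L+\kappa|A_p|\le8\kappa|A_p|$. Thus $\mathbb E[\mathrm{OPT}]\le4\kappa\Sigma$.

The expected value of the planting is at least

$$\Big(\frac3{40}-4\alpha\kappa\Big)\Sigma\ge\frac\Sigma{15}\ge\frac{\kappa^2LM_L}{200k}>5\epsilon.$$

Some outcome is therefore a $T$-obstruction. ∎

### B.4 Approximation guarantee

**Lemma 5.** *On $\mathcal E$, if $u$ and $p$ are steady and $(u,p)$ is selected, then $u$ follows $p$ exactly when they share a cluster of $\mathcal C^*$.*

*Proof.* By (5), fewer than $h/2$ probes $ua$ have $a\in D_u\cup D_p$. For any other probe, $pa\in G$ implies that $a$ lies in the cluster of $p$. Moreover, $ua\in G$ exactly when $a$ lies in the cluster of $u$. ∎

Call a steady object $u$ of a good cluster $C$ *missed* if $(u,p)$ is unselected for more than $k/16$ central pivots $p\in C$.

**Lemma 6.** *Suppose that $\mathcal E$ holds and the run does not abort. Any two steady objects of a good cluster that are not missed are linked. At scale $L$, at most $80M_L/(k\kappa^2)$ objects are missed.*

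*Proof.* Let $C$ be good. The bound on $b(C)$ gives $|C\cap U_L|\le L/4$ and $|C^+\setminus C|\le L/4$. Hence $|C^\circ|\ge3L/2$, $|C^+|\le5L$, and $|C^+\cap Q|\le6k$.

*There are many central pivots.* Any $L$ noncentral objects of $C^\circ$ would span at most $\kappa L^2/2$ pairs of $H_L$, contradicting Lemma 3. So at least $L/2$ objects are central, and at least $k/4$ of them are pivots.

*Central pivots are usable.* A steady object of $C$ has degree at most $5L$ in $G$, so it has at most $6k$ neighbors in $Q$. For a central pivot $p$, the set $A_p$ therefore contains all of its $H_L$-neighbors in $C^\circ\setminus D_p$. Thus $0.9\kappa L\le|A_p|\le5L$, which gives $\kappa k/2\le|S_p|\le6k$.

*Central pivots are not discarded.* Let $p$ be a central pivot and $u\notin C^+$. A probe $ua\in G$ has $a\in N(u)\cap C$ or $a\in D_p$. By (5), there are fewer than $h/2$ such probes. So all followers of $p$ lie in $C^+$.

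*Steady objects of $C$ are not discarded as followers.* Let $u\in C$ be steady and $p\notin C^+$. A probe $ua\in G$ has $a\in N(p)\cap C$ or $a\in D_u$. By (5) again, $u$ follows only pivots in $C^+\cap Q$.

By Lemma 5, two steady objects of $C$ that are not missed follow at least $k/4-2k/16=k/8$ common central pivots. They are therefore linked.

Finally, let $(u,p)$ be unselected, with $u$ and the central pivot $p$ in the same good cluster. Then $q_{up}=1/4$, or the constraint of $u$ is tight, or the constraint of $p$ is tight. The number of such $(u,p)$ is at most

$$4M_L+\frac{M_L}{k}\cdot6k+\frac{M_L}{\kappa^2L}\cdot4L\le\frac{5M_L}{\kappa^2}.$$

Each missed object accounts for more than $k/16$ of them. ∎

**Lemma 7.** *Let $\mathcal E'$ be the event that $\mathcal E$ holds and the run does not abort. Then*

$$\mathbb E\big[\mathbf 1_{\mathcal E'}\,|\widehat G\triangle\mathcal C^*|\big]=O\big(\kappa^{-2}\mathrm{OPT}(s)+\kappa^{-4}\epsilon\log n\big).$$

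*Proof.* Condition on a graph $G$ with $\Delta\le3\,\mathrm{OPT}(s)$; for other graphs $\mathcal E$ fails. An object $v$ lies in $U_L$ only if $L<10|D_v|/\kappa^2$. Summing a geometric series,

$$\sum_{L\in\mathcal L}L|U_L|\le40\Delta/\kappa^2.\tag{6}$$

*Pairs of $\widehat G\setminus\mathcal C^*$.* At most $\Delta$ come from $G\cap H_2$. At scale $L$, each object has at most $6k\cdot5L/(k/8)=240L$ links. So at most $240L|U_L|$ links have an end in $U_L$.

If a link joins steady objects of different clusters, Lemma 5 shows that all their common pivots lie in $U_L$. A remaining pivot is common to at most $25L^2/2$ pairs. Hence there are at most $100L^2|U_L\cap Q|/k$ such links, and this bound has expectation $100L|U_L|$. By (6), the expected total is $O(\Delta/\kappa^2)$.

*Pairs of $\mathcal C^*\setminus\widehat G$.* There are three kinds of clusters.

- In clusters of size below $2k$, a missing pair meets $Z_2$ or lies outside $G$. By (4), there are at most $2k|Z_2|+\Delta\le100k\epsilon/\kappa+\Delta$ of these.
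- A cluster of scale $L$ that is not good has at most $8L^2\le320\,b(C)/\kappa^2+32L|C\cap Z_L|$ pairs. By (4), these sum to $O(\Delta/\kappa^2+|\mathcal L|\epsilon/\kappa)$.
- In a good cluster, Lemma 6 shows that a missing pair has an end that is missed or lies in $U_L$. At scale $L$, there are at most $4L|U_L|+320LM_L/(k\kappa^2)=4L|U_L|+O(\epsilon/\kappa^4)$ such pairs.

The lemma follows from (6), $|\mathcal L|\le\log_2n$, and $k=O(\kappa^{-2}\log n)$. ∎

### B.5 Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* For part 1, the selected probes at scale $L$ have total price at most

$$h\sum_{\text{selected}}t_{up}\le7hLM_L/\lambda\le7000k^2T.$$

Together with the cap in Step 2, the tested pairs have total price $O(k^2T\log n)$. Each unit of price costs $O(\log n)$ queries.

For part 2, KwikCluster is a 3-approximation in expectation on binary instances [2]. Given $\widehat G$, its output $\mathcal C$ thus satisfies $\mathbb E|\mathcal C\triangle\mathcal C^*|\le4|\widehat G\triangle\mathcal C^*|$. Now apply Lemma 7, Markov's inequality, and $\Pr[\mathcal E]\ge0.99$.

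For part 3, no $T$-obstruction exists when $T>\Gamma$. So Step 1 does not abort by Lemma 3, and on $\mathcal E$ Step 4 does not abort by Lemma 4. By (4), $c(H_2)\le40T$, and each scale contributes expected price at most $2\rho^2c(H_L)\le20k^2T$ to Step 2. That step therefore aborts with probability at most $0.01$. ∎

*Proof of Theorem 2.* Call a run *bad* if it returns a clustering farther than $\Phi$ from $\mathcal C^*$. Suppose that at least half of $r$ runs return and fewer than $r/4$ are bad. Then more than half of the returned clusterings are within $\Phi$ of $\mathcal C^*$. The ball of the median has radius at most $2\Phi$ and contains one of them. The median is thus within $3\Phi$ of $\mathcal C^*$, and its cost is at most $\mathrm{OPT}(s)+3\Phi$.

By Proposition 1 and Hoeffding's inequality,

$$\Pr[\text{at least $r/4$ runs are bad}]\le e^{-0.08r}.\tag{7}$$

If $T>\Gamma$, the same bound holds for the event that more than half of the runs abort.

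Let $j^*$ be the least $j$ with $2^j>\Gamma$, so that $2^{j^*}\le2\Gamma$. Except with probability $2\sum_j(\delta/(j+2))^8\le\delta$, SP-FC stops by phase $j^*$ with a correct output. Summing part 1 of Proposition 1 over the runs gives the query bound. The running time follows from Lemmas 2 and 3. ∎

## C Analysis of SP-FB

*Proof of Theorem 3.* Each guess uses at most $B/\ell$ queries. Define $j^*$ as above. If the formula for $r_j$ gives $r_{j^*}=0$, the claimed bound exceeds one for large $K$.

Otherwise $j^*<\ell$, and $r_j\ge2^{j^*-j}r_{j^*}$ for $j\le j^*$. By (7) and the median argument, the failure probability is at most

$$2\sum_{j\le j^*}e^{-0.08r_j}=O(e^{-0.08r_{j^*}}).$$

Substituting $2^{j^*}\le2\Gamma$ completes the proof. ∎

## D Proof of Theorem 4

For disjoint sets $X,Y$, let $e_F(X,Y)$ count the edges of $F$ between them, and write $x=|X|$ and $y=|Y|$.

**Lemma 8.** *Suppose that $e_F(X,Y)\le\frac23xy+r(x+y)$ for all disjoint $X,Y\subseteq V$, and that $\sigma=0$ outside $F$. Then $T^*(5,12rn)\le m$.*

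*Proof.* Query each pair outside $F$ once, and let $\mathcal C$ minimize the cost on those pairs. For $D=\mathcal C\triangle\mathcal C^*$, we have

$$|D\setminus F|\le2\,\mathrm{OPT}(s),\qquad\mathrm{cost}_s(\mathcal C)\le\mathrm{OPT}(s)+|D\cap F|.$$

Color each cell of the common refinement of $\mathcal C$ and $\mathcal C^*$ red or blue by a fair coin. Apply the hypothesis to the red and blue parts of every cluster of both clusterings. A pair of $D$ is counted once with probability $1/2$, and other pairs are never counted. Taking expectations gives $|D\cap F|\le\frac23|D|+4rn$. Equivalently, $|D\cap F|\le2|D\setminus F|+12rn$. ∎

Let $r=\lceil5\ln\nu\rceil$. With probability $1-o(1)$, a graph $F_0\sim\mathcal G(\nu,1/2)$ satisfies

$$e_{F_0}(X,Y)\le0.6\,xy+r(x+y)\quad\text{for all disjoint }X,Y.\tag{8}$$

Indeed, Hoeffding's inequality bounds the failure probability for fixed sets by $e^{-0.8r(x+y)}$, and there are at most $\nu^{x+y}$ choices of given sizes. With $\nu=n$, this and Lemma 8 prove the claim in the introduction about a random half of the pairs.

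*Proof of Theorem 4.* Let $F_0$ be the planted clique input on $\nu$ vertices. Put

$$\omega=\lceil\nu^\beta\rceil,\qquad n=\nu^{10},\qquad g=\lfloor n/(100\omega)\rfloor,\qquad\gamma=\beta/20.$$

**Construction.** Draw $g$ independent uniform maps $[\nu]\to V$, called *copies*. A *short cycle* is a cyclic sequence of $l\in\{2,3,4\}$ distinct copies together with $l$ distinct objects, the $i$th of which lies in the images of copies $i$ and $i+1$.

Delete every copy that is not injective or lies on a short cycle. A given copy is deleted with probability at most

$$\nu^2/n+\sum_{l=2}^4g^{l-1}n^l(\nu/n)^{2l}=o(1).$$

Let $F$ be the union of the images of $F_0$ under the surviving copies. Set $\sigma=2^n$ on $F$ and $\sigma=0$ elsewhere.

Two objects lie in at most one common surviving copy. Moreover, every 4-cycle of $F$ lies within a single copy, since otherwise the copies along it would contain a short cycle.

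**Random input.** Assume (8). Fix disjoint $X,Y\subseteq V$, and let $x_j,y_j$ be the sizes of their intersections with copy $j$. Put $t=100r$. Copies with $x_j,y_j\ge t$ contribute at most $0.62\sum_jx_jy_j\le0.62\,xy$ edges.

Now consider the edges between $X$ and $Y$ from copies with $y_j<t$. In this bipartite graph, two objects of $X$ have at most $t$ common neighbors, by the property of 4-cycles. The degrees $d_v$ in $Y$ thus satisfy $\sum_vd_v(d_v-1)\le tx^2$. By Cauchy–Schwarz, the number of these edges is at most

$$y+x\sqrt{ty}\le y+0.02\,xy+12.5\,tx.$$

Copies with $x_j<t$ are symmetric. Altogether,

$$e_F(X,Y)\le\tfrac23xy+13t(x+y).$$

Set $\epsilon=156\,tn=O(n\log n)$. Lemma 8 gives $T^*(5,\epsilon)\le m$.

**Planted input.** In each surviving copy, take the image of the clique and remove the objects that lie in the clique image of another copy. A given pair is lost, by deletion or removal, with probability at most $2g\omega/n+o(1)\le0.02+o(1)$. By Markov's inequality, with probability at least $0.95$ we obtain disjoint cliques of $F$ with $\Omega(n\omega)$ pairs in total.

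Let $s_1$ be their indicator, and let $s_0\equiv0$. Both have optimum zero. For large $n$ they differ on more than $2n^\gamma\epsilon$ pairs, so no clustering has cost at most $n^\gamma\epsilon$ for both. They differ only on $F$, so $n^{o(\log n)}$ queries produce divergence at most $n^{o(\log n)}4^{-n}=o(1)$.

**The distinguisher.** Suppose an algorithm satisfies (a) and (b), with factor $f(n)=n^{o(\log n)}$ in (b). Simulate it on $s_0$ for $f(n)m$ steps, generating the Gaussian answers to the precision that it reads. Answer "planted" if it has not halted.

On a random input, it halts with probability at least $0.9-o(1)$.

On a planted input, condition on the existence of $s_1$. By (a) applied to $s_1$ and Pinsker's inequality, the simulation halts with an output acceptable for $s_0$ with probability at most $0.1+o(1)$. By (a) applied to $s_0$, it halts with any other output with probability at most $0.1$. So we answer "planted" with probability at least $0.95\cdot0.8-o(1)>2/3$.

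The total time is $\nu^{o(\log\nu)}$, which contradicts the hypothesis. ∎
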